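# A short proof of the optimal risk asymptotics for ridge regression with many predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** Balasubramanian, Burman and Paul found the asymptotic mean square error of the optimally tuned ridge estimate of the mean vector. Their setting has $p/n\to c\in(0,1]$, standardized predictors, i.i.d. mean zero coefficients, a nondegenerate signal-to-noise ratio, and algebraic or exponential eigenvalue decay. We give a short proof of their theorem under the same conditions, with explicit leading constants, and correct their constant in the exponential case. The minimum risk is exactly a multiple of one trace, and one estimate of this trace covers every decay regime. For random designs, a deterministic matrix inequality replaces random matrix theory, and normality is relaxed to i.i.d. rows whose standardized principal components have bounded fourth moments.

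**Keywords** Effective dimension · Eigenvalue decay · Random design · Ridge regression

## 1 Introduction

Consider the model $Y=X\beta+\varepsilon$, in which $X$ is $n\times p$ and the errors are i.i.d. with mean zero and variance $\sigma^2>0$. Put $D=n^{-1}X^TX$. The ridge estimate [8] with penalty $\tau>0$, and the mean square error of the fitted mean, are
$$\hat\beta(\tau)=(D+\tau I)^{-1}n^{-1}X^TY,\qquad L(\tau)=E\big[\|X\hat\beta(\tau)-X\beta\|^2\mid X\big].$$

Least squares has mean square error $\sigma^2p$. Balasubramanian, Burman and Paul [2] determined how much of it ridge regression can remove when $p$ is proportional to $n$ and $\beta$ has i.i.d. coordinates. Their main result is stated in displays (3)–(4) and Theorem 3 of [2], under the conditions of Section 2.1 below. If the eigenvalues of $D$ decay like $j^{-\alpha}$, then $\min_\tau L(\tau)$ has order
$$p^{1/\alpha}\ \ (\alpha>1),\qquad \frac{p\log\log p}{\log p}\ \ (\alpha=1),\qquad p\ \ (0<\alpha<1).$$
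If they decay exponentially, the order is $\log p$. This note gives a simpler proof of this result and of its random design counterpart.

### 1.1 Related works

The proof in [2] approximates the variance and the squared bias separately for fixed $\tau$, and then minimizes their approximate sum. For random designs it expands the resolvent in a relative perturbation $\Delta$. That expansion is justified by showing that $\Delta\to0$ in operator norm, using a block decomposition and the limits of the extreme eigenvalues of Wishart matrices [1]. From [2] we retain the comparison of a monotone sum with an integral, the matrix $\Delta$, and the use of its second moments.

The optimal penalty for i.i.d. coefficients is classical; see [10], and [7] for its use in high dimensions. The trace that gives the optimal risk is the effective dimension of learning theory. It was bounded by an integral in [5], and the constant $(\pi/\alpha)/\sin(\pi/\alpha)$ appears in the corrected upper bound of [12].

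Outside [2], the closest relatives of our random design argument are [11, Proposition 1] and [3, Lemma 5]. They compare empirical and population effective dimensions for bounded kernels by means of concentration inequalities. The elementary analysis in [9] avoids matrix concentration and gives upper bounds on the out-of-sample risk for bounded rows. Sharp multiplicative approximations of that risk are obtained in [6] by a much longer argument.

### 1.2 Our contributions

The proof is shortened in three places.

1. We minimize before approximating. The optimal risk then requires no separate analysis of bias and variance, and no interchange of a limit with an infimum over $\tau\in(0,\infty)$.
2. One termwise comparison handles all four decay regimes and leaves only elementary integrals.
3. For random designs we use an inequality, Lemma 3, that holds however large $\Delta$ is. It controls both traces in the risk at once. The operator norm bound, the Wishart eigenvalue limits and the expansion of the squared resolvent are no longer needed.

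The first two steps use standard tools. We do not know a reference for Lemma 3 in this form.

The main result is Theorem 1, and its proof needs only Lemmas 1 and 2. We also recover the other theorems of [2], with one correction: the leading constant in [2, Theorem 4] contains an erroneous factor. The rate stated there is unaffected.

## 2 Main results

**Notation** As in [2], $a_n\approx b_n$ means $a_n/b_n\to1$, and $a_n\sim b_n$ means that this ratio stays between two positive constants. A nonrandom sequence of penalties $\tau=\tau_n$ is *admissible* if $\tau\sim1$; in particular, any fixed $\tau>0$ is admissible. The Frobenius norm is $\|\cdot\|_F$, and
$$Be(x,y,w)=\int_0^w v^{x-1}(1-v)^{y-1}\,dv .$$

### 2.1 Assumptions

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $D$. Fix $\alpha>0$ and a bounded function $q$ with $q(u)\to q_\infty>0$ as $u\to\infty$. The conditions are numbered as in [2].

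- **Condition 1.** The $\beta_j$ are i.i.d. with mean zero and variance $\sigma_\beta^2>0$, and $\beta$, $\varepsilon$, $X$ are independent.
- **Condition 2.** $p/n\to c\in(0,1]$ as $n\to\infty$.
- **Condition 3.** $D$ has unit diagonal.
- **Condition 4.** $R^2_{n,p}=E\|X\beta\|^2/E\|Y\|^2$ is bounded away from $0$ and $1$.
- **Condition 5.** $\lambda_j=p(\alpha)j^{-\alpha}q(j)$, where $p(\alpha)=p\big/\int_1^pu^{-\alpha}du$.
- **Condition 5a.** $\lambda_j=p(\alpha)e^{-\alpha j}q(j)$, where $p(\alpha)=p\alpha/(1-e^{-\alpha p})$.

Set $\tau_*=\sigma^2/(n\sigma_\beta^2)$. Condition 3 gives $E\|X\beta\|^2=np\sigma_\beta^2$, so
$$\tau_*=\frac pn\cdot\frac{1-R^2_{n,p}}{R^2_{n,p}}.\tag{1}$$
Thus $\tau_*$ is admissible under Conditions 1–4.

### 2.2 Bias-variance decomposition

Let $R=(D+\tau I)^{-1}$ and $S=DR=I-\tau R$. The eigenvalues of $S$ are $s_j=\lambda_j/(\lambda_j+\tau)$. Define
$$N(\tau)=\operatorname{tr}S,\qquad V(\tau)=\operatorname{tr}S^2,$$
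so that $0\le V\le N\le p$. The two terms of
$$X\hat\beta(\tau)-X\beta=n^{-1}XRX^T\varepsilon-\tau XR\beta$$
are uncorrelated given $X$. Hence $L=\text{Variance}+\text{Bias}^2$, where
$$\text{Variance}=\sigma^2V,\qquad \text{Bias}^2=n\sigma_\beta^2\sum_j\lambda_j(1-s_j)^2=\sigma^2\frac{\tau}{\tau_*}(N-V).\tag{2}$$

### 2.3 Decay of eigenvalues of $D$

Under Condition 5, $p(\alpha)\approx(\alpha-1)p$, $p/\log p$ or $(1-\alpha)p^\alpha$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. When $\alpha\le1$ the series $\sum j^{-\alpha}$ diverges, so $\sum_j\lambda_j\approx q_\infty p$. Condition 3 then forces $q_\infty=1$.

**Theorem 1** (Optimal risk) *Let $X$ be nonrandom and assume Conditions 1–4. Under Condition 5,*
$$\min_{\tau>0}L(\tau)\approx\sigma^2\times
\begin{cases}
\dfrac{\pi/\alpha}{\sin(\pi/\alpha)}\left(\dfrac{q_\infty\,p(\alpha)}{\tau_*}\right)^{1/\alpha}, & \alpha>1,\\[3mm]
\dfrac{p\log\log p}{\tau_*\log p}, & \alpha=1,\\[3mm]
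p\displaystyle\int_0^1\frac{1-\alpha}{1-\alpha+\tau_*x^\alpha}\,dx, & 0<\alpha<1 .
\end{cases}$$
*Under Condition 5a, $\min_{\tau>0}L(\tau)\approx\sigma^2\alpha^{-1}\log p$.*

Since $\tau_*\sim1$, this gives the four rates in the Introduction. It also identifies the factor $c(\alpha)$ of [2, Theorem 3]. The same calculation gives the two parts of the risk at other penalties.

**Theorem 2** (Variance and bias) *Let $X$ be nonrandom, assume Conditions 1–4, and let $\tau$ be admissible.*

*(a) Assume Condition 5 and put $\theta=(q_\infty p(\alpha)/\tau)^{1/\alpha}$. Let $U^*=1$ for $\alpha\ge1$ and $U^*=\tau/(1-\alpha+\tau)$ for $\alpha<1$. Then*
$$\text{Variance}\approx\sigma^2\theta\,\alpha^{-1}Be(1/\alpha,\,2-1/\alpha,\,U^*),$$
$$\text{Bias}^2\approx n\sigma_\beta^2\,\tau\theta\times
\begin{cases}\alpha^{-1}Be(1+1/\alpha,\,1-1/\alpha,\,U^*),&\alpha\ne1,\\ \log\log p,&\alpha=1.\end{cases}$$

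*(b) Under Condition 5a, $L(\tau)\approx\text{Variance}\approx\sigma^2\alpha^{-1}\log p$.*

Part (a) is Theorems 1 and 2 of [2]. Part (b) corrects Theorem 4 of [2], whose leading term has the extra factor $1+1/q(1)$. No such factor can occur, since $\lambda_1$ contributes at most $1$ to each of $N$ and $V$.

## 3 Random design case

Now let $X$ be random and put $D_0=E[D]$. Conditions 3, 5 and 5a are imposed on $D_0$, whose eigenvalues and orthonormal eigenvectors we now denote by $\lambda_j$ and $e_j$. Equation (1) remains valid. We write $R_0,S_0,N_0,V_0,L_0$ for the expressions of Section 2.2 with $D_0$ in place of $D$.

- **Condition 6.** The rows of $X$ are i.i.d. copies of $\sum_j\sqrt{\lambda_j}\,z_je_j^T$, where $E[z_jz_k]=\delta_{jk}$ and $E[z_j^4]\le\kappa$ for a constant $\kappa$.

The $z_j$ need not be independent. The Gaussian design of [2] satisfies Condition 6 with $\kappa=3$.

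**Theorem 3** *Assume Conditions 1, 3, 4 and 6, and let $\tau$ be admissible. Then $E|L(\tau)/L_0(\tau)-1|\to0$ in each of the following cases:*

*(a) Condition 2 holds, together with Condition 5 for some $\alpha\ge1$ or Condition 5a;*

*(b) $p\to\infty$ and $p/n\to0$, and Condition 5 or 5a holds.*

*In case (a), the formulas of Theorem 1 hold for $\min_\tau E[L(\tau)]$, and they hold in probability for $\min_\tau L(\tau)$.*

This contains Theorems 5 and 6 of [2].

### 3.1 The case of $\alpha<1$

For slow decay, [2, Theorem 7] states that $L(\tau)=O_P(p)$. Our argument supplies a matching lower bound.

**Theorem 4** *Assume Conditions 1–4, Condition 5 with $0<\alpha<1$, and Condition 6. Let $\tau$ be admissible. There are constants $c_1,c_2>0$ such that $L(\tau)\le c_2p$ for every $X$, and $\min_{\tau'>0}L(\tau')\ge c_1p$ with probability tending to $1$.*

## 4 Proofs

### 4.1 Auxiliary technical results

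The first lemma is the classical optimality of $\tau_*$.

**Lemma 1** *Under Condition 1, for every $X$,*
$$\min_{\tau>0}L(\tau)=L(\tau_*)=\sigma^2N(\tau_*).$$

For the second, let $g(u)=u^\alpha$ under Condition 5 and $g(u)=e^{\alpha u}$ under Condition 5a. Put
$$a=\frac{q_\infty p(\alpha)}{\tau},\qquad t(u)=\frac{a}{a+g(u)},\qquad J_k=\int_0^pt(u)^k\,du .$$

**Lemma 2** *Assume Condition 5 or 5a. If $p\to\infty$ and $\tau$ is admissible, then $\sum_j\{\lambda_j/(\lambda_j+\tau)\}^k\approx J_k$ for $k=1,2$.*

The third is deterministic, and is used only for random designs.

**Lemma 3** *Let $D$ and $D_0$ be any symmetric nonnegative definite $p\times p$ matrices, let $\tau>0$, and put $\Delta=R_0^{1/2}(D-D_0)R_0^{1/2}$. Then*
$$\|S-S_0\|_F^2\ \le\ N_0-N+\tau\operatorname{tr}(R_0\Delta)\ \le\ \|\Delta\|_F^2 .$$

### 4.2 Proofs of the main results

**Proof of Theorem 1** By Lemmas 1 and 2, $\min_\tau L(\tau)\approx\sigma^2J_1$, with $J_1$ taken at $\tau=\tau_*$. It remains to evaluate this integral, which we do for any admissible $\tau$.

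Under Condition 5, put $\theta=a^{1/\alpha}$ and $U=p/\theta$. Then
$$J_k=\theta\int_0^U\frac{dx}{(1+x^\alpha)^k}.\tag{3}$$

- If $\alpha>1$, then $U\to\infty$, and Euler's integral gives $J_1\approx\theta\,(\pi/\alpha)/\sin(\pi/\alpha)$.
- If $\alpha=1$, then $U=\tau\log p$, and $J_1=\theta\log(1+U)\approx p\log\log p/(\tau\log p)$.
- If $\alpha<1$, then $U^\alpha\approx\tau/(1-\alpha)$, and $J_1=p\int_0^1(1+U^\alpha x^\alpha)^{-1}dx$.

Under Condition 5a, put $u_0=\alpha^{-1}\log a$, which lies in $(0,p)$ for large $p$. Then $t(u)=(1+e^{\alpha(u-u_0)})^{-1}$, so $t(u)^k$ differs from the indicator of $\{u<u_0\}$ by at most $ke^{-\alpha|u-u_0|}$. Hence
$$J_k=u_0+O(1)\approx\alpha^{-1}\log p.\tag{4}$$
Taking $\tau=\tau_*$ gives all four formulas. ∎

**Proof of Theorem 2** Lemma 2 gives $N\approx J_1$ and $V\approx J_2$, so (b) follows from (2) and (4).

For (a), substitute $v=x^\alpha/(1+x^\alpha)$ in (3). With $w=U^\alpha/(1+U^\alpha)=U^*+o(1)$, we get
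$$J_2=\theta\alpha^{-1}Be(1/\alpha,2-1/\alpha,w),\qquad J_1-J_2=\theta\alpha^{-1}Be(1+1/\alpha,1-1/\alpha,w).$$
If $\alpha\ne1$, both $J_1$ and $J_1-J_2$ have order $\theta$. If $\alpha=1$, then $J_2\le\theta$ and $J_1\approx\theta\log\log p$. In either case $J_1-J_2\sim J_1$, so the two approximations may be subtracted:
$$N-V\approx J_1-J_2\sim N.\tag{5}$$
Now apply (2). ∎

*Remark.* For $\alpha=1$, [2, Theorem 2] adds the constant $\log\tau-1$ to $\log\log p$ (recall that $q_\infty=1$). This does not alter a statement made with $\approx$, but it is also the true second term. To see this, let $h(x)=x/(1+x)^2$. Then $N-V=\sum_jh(q(j)\theta/j)$, whereas
$$\sum_jh(\theta/j)=J_1-J_2+O(1)=\theta\{\log\log p+\log\tau-1+o(1)\}.$$
The $j$th terms of these sums differ by $O(|q(j)-1|)$ for $j\le\theta$, and by $(q(j)-1)\{\theta/j+O(\theta^2/j^2)\}$ for $j>\theta$. The total difference is therefore $o(\theta)$ if $\sum(q(j)-1)/j$ converges. It does converge: by Condition 3 its partial sum at $p=p_n$ is $\log p-\sum_{j\le p}1/j$, and by Condition 2, $p_{n+1}/p_n\to1$.

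**Proof of Theorem 3** Work in the basis $e_1,\dots,e_p$, and let $s_j=\lambda_j/(\lambda_j+\tau)$ now denote the eigenvalues of $S_0$. Then
$$\Delta_{jk}=\sqrt{s_js_k}\,M_{jk},\qquad M_{jk}=\frac1n\sum_{i=1}^n(z_{ij}z_{ik}-\delta_{jk}),$$
and $\tau\operatorname{tr}(R_0\Delta)=\sum_js_j(1-s_j)M_{jj}$. Each $M_{jk}$ has mean zero and variance at most $\kappa/n$. Therefore
$$E\|\Delta\|_F^2\le\kappa N_0^2/n,\qquad E|\tau\operatorname{tr}(R_0\Delta)|\le N_0\sqrt{\kappa/n}.\tag{6}$$
Since $V=\|S\|_F^2$ and $\|S_0\|_F^2\le N_0$, Lemma 3 gives
$$|N-N_0|\le|\tau\operatorname{tr}(R_0\Delta)|+\|\Delta\|_F^2,\qquad |V-V_0|\le2\sqrt{N_0}\,\|\Delta\|_F+\|\Delta\|_F^2 .$$

Put $\eta=(\kappa N_0/n)^{1/2}$. We have $N_0\approx J_1\to\infty$. Also $\eta\to0$, by the values of $J_1$ in case (a) and by $N_0\le p$ in case (b). So (6) shows that $E|N-N_0|$ and $E|V-V_0|$ are $O(\eta N_0)$. With $\rho=\tau/\tau_*$, (2) yields
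$$E\left|\frac{L}{L_0}-1\right|=O\!\left(\frac{(1+\rho)\,\eta N_0}{V_0+\rho\,(N_0-V_0)}\right).\tag{7}$$

In case (a), $\rho\sim1$, so (7) is $O(\eta)$. The assertions about the minimum follow on taking $\tau=\tau_*$, because by Lemma 1 this nonrandom penalty minimizes $L_0$ and every realization of $L$.

In case (b), $\rho\to\infty$ by (1), so (7) is $O(\eta N_0/(N_0-V_0))$. Under Condition 5 this is $O(\eta)$ by (5), whose proof did not use Condition 2. Under Condition 5a, $\eta N_0=O(n^{-1/2}\log^{3/2}p)\to0$. Moreover $\lambda_j/\tau\sim1$ at $j=\lceil u_0\rceil$, so $N_0-V_0\ge s_j(1-s_j)$ is bounded away from zero. ∎

**Proof of Theorem 4** By (2), $L(\tau)\le\sigma^2(1+\tau/\tau_*)p$, which is the upper bound.

For fixed $\tau_1$, Lemma 2 and the evaluation of $J_1$ show that $N_0(\tau_1)/p$ has a positive limit, and that this limit tends to $0$ as $\tau_1\to\infty$. Fix $\tau_1$ so large that eventually $\tau_1\ge\tau_*$ and $\kappa N_0(\tau_1)\le n/2$. Take expectations in Lemma 3 at $\tau_1$, using $E\Delta=0$ and (6), which needs only Condition 6. Since $N$ is nonincreasing in $\tau$,
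$$E\,N(\tau_*)\ge E\,N(\tau_1)\ge N_0(\tau_1)-\kappa N_0(\tau_1)^2/n\ge N_0(\tau_1)/2\sim p .$$

We finish with the standard rank-one argument for concentration. Adding $vv^T$ to a nonnegative definite matrix $B$ raises $p-\tau\operatorname{tr}(B+\tau I)^{-1}$ by
$$\frac{\tau\,v^TQ^2v}{1+v^TQv}\in[0,1],\qquad Q=(B+\tau I)^{-1}.$$
Thus replacing one row of $X$ changes $N(\tau_*)$ by at most $1$. By the Efron–Stein inequality [4, Theorem 3.1], a function of $n$ independent variables with this property has variance at most $n/2$. Since $n=o(p^2)$, Chebyshev's inequality and Lemma 1 give the lower bound. ∎

### 4.3 Proofs of auxiliary results

**Proof of Lemma 1** Put $x_j=\lambda_j/\tau_*$, where the $\lambda_j$ are the eigenvalues of $D$. Completing the square in (2) gives
$$\frac{L(\tau)}{\sigma^2}=\sum_j\{s_j^2+x_j(1-s_j)^2\}=\sum_j\frac{x_j}{1+x_j}+\sum_j(1+x_j)\Big(s_j-\frac{x_j}{1+x_j}\Big)^2 .$$
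The first sum on the right is $N(\tau_*)$. The second is nonnegative and vanishes at $\tau=\tau_*$. ∎

**Proof of Lemma 2** Put $r_j=q(j)/q_\infty\ge0$. The number
$$s_j=\frac{\lambda_j}{\lambda_j+\tau}=\frac{ar_j}{ar_j+g(j)}$$
lies between $t(j)$ and $r_jt(j)$. Given $\delta\in(0,1)$, choose $m$ such that $|r_j-1|\le\delta$ for all $j>m$. Since $t$ is decreasing, and both $t$ and $s_j$ take values in $[0,1]$,
$$(1-\delta)^k(J_k-m-1)\le\sum_{j=1}^ps_j^k\le m+(1+\delta)^kJ_k .$$
As $a\to\infty$, we have $t(u)\to1$ for each $u$, and hence $J_k\to\infty$. Divide by $J_k$, let $p\to\infty$, and then let $\delta\to0$. ∎

**Proof of Lemma 3** Put $K=D+\tau I$ and $G=R_0-R$. Then $G$ is symmetric, $S-S_0=\tau G$, and
$$KG=(D-D_0)R_0,\qquad GKG=R_0KG-G=R_0(D-D_0)R_0-G .$$
The three quantities in the lemma are therefore $\tau^2\operatorname{tr}(G^2)$, $\tau\operatorname{tr}(GKG)$ and $\operatorname{tr}(KGKG)$. In an orthonormal basis in which $K=\operatorname{diag}(k_1,\dots,k_p)$, they equal
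$$\sum_{i,j}\tau^2G_{ij}^2,\qquad\sum_{i,j}\tau k_iG_{ij}^2,\qquad\sum_{i,j}k_ik_jG_{ij}^2 .$$
Both inequalities follow because every $k_i\ge\tau$. ∎
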